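# How Much Variance Can Randomization Remove in Discounted MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that control the variance of the return in a Markov decision process (MDP) usually search over randomized stationary policies, whereas the policy one wishes to deploy is often deterministic. Random actions are a source of noise, but they can also lower the variance, because repeated draws average out. We determine the largest possible gain. In every finite MDP with discount factor $\gamma$, the smallest variance of a deterministic stationary policy is at most $(1+\gamma)/(1-\gamma)$ times that of a randomized one. The same holds for the mean squared deviation of the return from any target. The constant is optimal for every $\gamma$, even if a fixed number of states may still randomize. The bound is achieved by a rounding procedure that needs neither the model nor the rewards, and its proof rests on an exact covariance formula for discounted visit counts. The rounding changes the mean by at most $\sqrt{(1+\gamma)/(1-\gamma)}$ standard deviations, and a loss of this order is unavoidable as $\gamma\to1$. Preserving the mean, even on average, can inflate the variance exponentially in the number of states.

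## 1 Introduction

Randomization plays a small role in the classical theory of finite MDPs. The expected discounted reward is maximized by a deterministic stationary policy. If one constraint on an expected discounted cost is added, it is enough to toss a coin in a single state [1].

Much less is known when the constraint concerns the *variance of the return*. This quantity obeys a Bellman equation, but it cannot be optimized by ordinary dynamic programming [14], and the resulting problems are NP-hard [10]. For this reason, risk-sensitive reinforcement learning has relied on policy gradient and actor-critic methods [15, 12, 7]. In particular, Prashanth and Ghavamzadeh [12] study the problem

$$\max_\mu\ V^\mu(x^0)\qquad\text{subject to}\qquad\Lambda^\mu(x^0)\le\alpha. \tag{1}$$

Here $V^\mu(x^0)$ and $\Lambda^\mu(x^0)$ are the mean and variance of the discounted return from the state $x^0$, and $\mu$ ranges over a family of randomized stationary policies.

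In this paper we ask how much of the low variance of such a policy can be due to its randomization. A small example shows that the effect is real. Suppose that the return is usually zero, but that with a small probability the system enters an absorbing state whose two actions pay $+1$ and $-1$. From that state, a deterministic policy has squared return $1/(1-\gamma)^2$, while a fair coin has expected squared return $1/(1-\gamma^2)$. The coin therefore divides the variance by nearly

$$K\triangleq\frac{1+\gamma}{1-\gamma}.$$

One might expect such gains to compound across the states of a large MDP. We prove that they do not.

**A sharp bound.** For every stationary policy $\mu$ and every target $c$, there is a deterministic stationary policy $f$ whose return $D$ satisfies

$$\mathbb E^f\big[(D-c)^2\big]\le K\,\mathbb E^\mu\big[(D-c)^2\big]$$

(Theorem 4). Thus any feasible policy $\mu$ for (1) can be replaced by a deterministic one with

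$$\Lambda^f(x^0)+\big(V^f(x^0)-V^\mu(x^0)\big)^2\le K\alpha .$$

The bound does not depend on the numbers of states and actions, the size of the rewards, or any mixing time. It also gives guarantees for the mean-standard deviation criterion and the Sharpe ratio (Corollary 5).

**Rounding algorithm.** The gradient formulas in [12, Lemma 1] involve two visiting distributions, one discounted by $\gamma$ and one by $\gamma^2$. A lottery over deterministic policies cannot in general reproduce both. We use a lottery that reproduces the second. It is sampled by running $\mu$ in blocks of geometric length and recording the last action played in each state.

**Proof technique.** The temporal difference (TD) errors of $\mu$ are uncorrelated, but they become correlated after rounding. We express their total correlation exactly through centered visit counts of the rounded chain. The second moments of these counts have a product form (Lemma 7), and a row-sum estimate then yields the constant $K$.

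**Lower bounds.** The factor $K$ cannot be improved by allowing any fixed number of states to randomize, and a loss of order $\sqrt{K\alpha}$ in the mean can be necessary (Theorem 8). Two more obvious roundings fail. Drawing one action per state independently can increase the variance exponentially in the number of states, and so can every lottery that preserves the mean (Theorem 9).

**Remark 1.** Section 3 of [12] states, by appeal to [1, Theorem 3.8], that a feasible instance of (1) has an optimal policy with at most one randomization. That theorem concerns constraints that are linear in a single occupation measure, and its conclusion does not extend to the variance of the return over stationary policies. Theorem 8 gives irreducible MDPs in which every feasible policy randomizes in all but two states. The algorithms of [12] do not use this statement.

**Remark 2.** The question is specific to the variance of the return. The long-run variance in the average reward setting of [12] is the variance of one reward under the stationary state-action distribution. In an irreducible MDP that distribution is a mixture of those of deterministic policies. By concavity of the variance, the corresponding factor is one (cf. [6]).

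**Closely related works.** We know of no earlier bound on the ratio studied here that depends on $\gamma$ alone. The nearest results are the following.

**(1)** Mannor and Tsitsiklis [10] show that randomization can improve the mean-variance tradeoff over a finite horizon. When time is part of the state, however, no state is visited twice. A randomized policy is then equivalent to a lottery over deterministic ones, as in Kuhn's theorem [8], and it cannot lower the minimal variance. Deterministic policies are also optimal for variance-penalized shortest path problems with nonnegative weights when memory is allowed [11].

**(2)** Xia [16] proves that deterministic policies minimize the discounted variance when the value function is prescribed in every state and only actions consistent with it are allowed. This is the case in which all advantages vanish, and inequality (7) below recovers it. Bisi et al. [4] bound the variance of the return by a multiple of the per-step variance. That bound has no converse, so it does not compare the return variances of two policies.

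**(3)** Feinberg and Rothblum [5] study the splitting of an occupation measure into those of deterministic policies. The weights we use come from the multilinearity of determinants, as in Attia and Oliu-Barton [3]. Our sampler is a version of the last-exit construction of random spanning trees [2, 13]. We claim no novelty for these tools, which preserve expectations of additive rewards. Our contribution is the control of the second moment of the return, which is not such an expectation.

**Organization of the paper.** Section 2 fixes the notation, and Section 3 develops the discounted setting. Section 4 presents the rounding algorithm and its guarantees, which are proved in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries

An MDP consists of a state space $\mathcal X$, an action space $\mathcal A$, an initial state $x^0$ and a discount factor $\gamma\in(0,1)$. When action $a_t$ is played in state $x_t$, the reward $R_t$ and the next state $x_{t+1}$ are drawn from a joint law that depends only on $(x_t,a_t)$. We write $P(y|x,a)$ for the transition probabilities. Our only assumptions are:

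**(A1)** *The sets $\mathcal X$ and $\mathcal A$ are finite.*

**(A2)** *The rewards have finite second moments.*

A stationary policy $\mu$ draws $a_t$ from $\mu(\cdot|x_t)$, afresh at every visit. We denote its transition matrix by $P^\mu$ and expectation from $x^0$ by $\mathbb E^\mu$. Let $\Pi$ be the set of stationary policies, and $\Pi_k$ the set of those that randomize in at most $k$ states. The elements of $\Pi_0$ are identified with maps $f:\mathcal X\to\mathcal A$.

For $\beta\in[0,1)$, define

$$G^\mu_\beta=(I-\beta P^\mu)^{-1}=\sum_{t\ge0}\beta^t(P^\mu)^t,\qquad G^\mu\triangleq G^\mu_{\gamma^2}.$$

Let $\tau_y=\inf\{t\ge0:x_t=y\}$. Any expression containing the factor $\gamma^{\tau_y}$ is taken to be zero when $\tau_y=\infty$. Writing $\mathbb E^\mu_x$ for expectation from the state $x$, we have

$$G^\mu(x,y)=\mathbb E^\mu_x\big[\gamma^{2\tau_y}\big]\,G^\mu(y,y)\le G^\mu(y,y),\qquad\sum_yG^\mu(x,y)=\frac1{1-\gamma^2}. \tag{2}$$

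## 3 Discounted Reward Setting

The return is $D=\sum_{t\ge0}\gamma^tR_t$. Its mean and variance from state $x$ are $V^\mu(x)$ and $\Lambda^\mu(x)$, and we omit the argument when $x=x^0$. The mean squared deviation from a target $c\in\mathbb R$ is

$$M^\mu(c)\triangleq\mathbb E^\mu\big[(D-c)^2\big]=\Lambda^\mu+(V^\mu-c)^2 .$$

Fix the policy $\mu$ that is to be rounded. The following quantities are always formed with the value function of $\mu$, whichever policy generates the trajectory:

$$\delta_t=R_t+\gamma V^\mu(x_{t+1})-V^\mu(x_t),\qquad S_t=\sum_{j<t}\gamma^jR_j+\gamma^tV^\mu(x_t)-c,$$

$$A(x,a)=\mathbb E[\delta_t\mid x_t=x,a_t=a],\qquad m(x,a)=\mathbb E[\delta_t^2\mid x_t=x,a_t=a].$$

Here $A$ is the advantage function of $\mu$, so

$$\sum_a\mu(a|x)A(x,a)=0\qquad\text{for all }x. \tag{3}$$

**Lemma 1.** *For every $\nu\in\Pi$,*

$$M^\nu(c)=(V^\mu-c)^2+\sum_{x,a}G^\nu(x^0,x)\,\nu(a|x)\,m(x,a)+2\sum_{t\ge0}\gamma^t\,\mathbb E^\nu\big[S_tA(x_t,a_t)\big].$$

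*Proof.* We have $S_0=V^\mu-c$ and $S_{t+1}=S_t+\gamma^t\delta_t$. Conditioning on the history up to $(x_t,a_t)$ gives

$$\mathbb E^\nu[S_{t+1}^2]-\mathbb E^\nu[S_t^2]=\gamma^{2t}\,\mathbb E^\nu[m(x_t,a_t)]+2\gamma^t\,\mathbb E^\nu[S_tA(x_t,a_t)].$$

By (A1) and (A2), $S_t$ is bounded in $L^2$ and converges in $L^2$ to $D-c$. Summing over $t$ proves the claim. ∎

For $\nu=\mu$ the last sum vanishes by (3), and we obtain a form of Sobel's formula [14]:

$$\Lambda^\mu=\sum_{x,a}G^\mu(x^0,x)\mu(a|x)\,m(x,a)\ \ge\ \sum_{x,a}G^\mu(x^0,x)\mu(a|x)\,A(x,a)^2\ \triangleq\ \Lambda^\mu_{\rm act}. \tag{4}$$

The quantity $\Lambda^\mu_{\rm act}$ is the part of the variance that comes from drawing the actions.

We next introduce a family of lotteries over deterministic policies. For $\beta\in[0,1)$ and $f\in\Pi_0$, let

$$w_\beta(f)=\frac{\det(I-\beta P^f)}{\det(I-\beta P^\mu)}\prod_x\mu\big(f(x)|x\big). \tag{5}$$

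The lottery $w_0$ draws one action per state independently. The next lemma is a splitting result in the sense of [5], obtained by the determinant argument of [3].

**Lemma 2.** *The weights $w_\beta$ form a probability distribution on $\Pi_0$. For all states $x,y$ and actions $a$:*

*(i) $w_\beta(f)G^f_\beta(x,y)$ is the product of $\mu(f(y)|y)$ and a factor that does not depend on $f(y)$;*

*(ii) $\sum_fw_\beta(f)\,G^f_\beta(x,y)\,\mathbf 1\{f(y)=a\}=G^\mu_\beta(x,y)\,\mu(a|y)$.*

*Proof.* For a stochastic matrix $P$, the function $\det(I-\beta P)$ equals one at $\beta=0$ and has no zero in $[0,1)$, so it is positive. Row $x$ of $I-\beta P^\mu$ is the $\mu(\cdot|x)$-average of the rows belonging to the individual actions. By multilinearity of the determinant, the weights sum to one.

By Cramer's rule, $\det(I-\beta P^f)\,G^f_\beta(x,y)$ is a cofactor of $I-\beta P^f$ in which row $y$ is deleted. Only that row depends on $f(y)$, which proves (i).

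Put $\bar G=\sum_fw_\beta(f)G^f_\beta$. By (i), the left side of (ii) equals $\bar G(x,y)\mu(a|y)$. Averaging the identity $G^f_\beta=I+\beta G^f_\beta P^f$ therefore gives $\bar G=I+\beta\bar GP^\mu$. Hence $\bar G=G^\mu_\beta$. ∎

By Lemma 2, the lottery $w_\gamma$ preserves the mean return, and $w_{\gamma^2}$ preserves the middle term in Lemma 1. Two difficulties remain.

1. Under a deterministic policy the last term in Lemma 1 does not vanish. For an individual policy it can exceed the middle term by a factor of order $|\mathcal X|$. This happens on a long path along which $\gamma^t\delta_t$ is constant.
2. The Cauchy–Schwarz bound $(\sum_t\gamma^t\delta_t)^2\le(1-\gamma)^{-1}\sum_t\gamma^t\delta_t^2$ discounts by $\gamma$, whereas (4) discounts by $\gamma^2$. The ratio of the two expected sums can be exponential in $|\mathcal X|$.

A bound that depends only on $\gamma$ must therefore use cancellation between the policies in the lottery.

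## 4 Risk-Sensitive Rounding Algorithm

From now on we write $w=w_{\gamma^2}$.

### 4.1 Algorithm Structure

> **Algorithm 1: Last-action rounding**
>
> **Input:** a stationary policy $\mu$.
>
> **Initialization:** $f(x)$ is undefined for every $x$.
>
> **While** some $f(x)$ is undefined:
>
> 1. Choose a start state. The choice may depend on the earlier blocks.
> 2. Draw an independent length $N\ge1$ with $\Pr(N>t)=\gamma^{2t}$, and play $\mu$ for a block of $N$ steps.
> 3. For each state $x$ in which an action was played and for which $f(x)$ is undefined, set $f(x)$ to the last action played in $x$ during this block.
>
> **Return** $f$.

**Proposition 3.** *If Algorithm 1 terminates almost surely, its output has law $w$.*

With a simulator, each block can start in a state where $f$ is undefined. The expected number of transitions is then at most $|\mathcal X|/(1-\gamma^2)$. If $P^\mu$ is irreducible, as is assumed in [12], each block can instead start where the previous one ended, so that a single trajectory suffices.

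### 4.2 Performance Guarantees

Let $\bar M(c)=\sum_fw(f)M^f(c)$ and $b=\gamma^2/(1-\gamma^2)$.

**Theorem 4.** *Under (A1) and (A2), for every $\mu\in\Pi$, every initial state and every $c\in\mathbb R$,*

$$\frac{1-\gamma}{1+\gamma}\,M^\mu(c)\ \le\ \bar M(c)\ \le\ \frac{1+\gamma}{1-\gamma}\,M^\mu(c). \tag{6}$$

*More precisely,*

$$\big|\bar M(c)-M^\mu(c)\big|\le2\sqrt{b\,\Lambda^\mu_{\rm act}\,\bar M(c)}. \tag{7}$$

The lottery $w$ does not depend on the rewards, the initial state or the target, so one lottery satisfies (6) for all of them. By Markov's inequality, a single run of Algorithm 1 returns a policy with $M^f(c)\le(1+\varepsilon)KM^\mu(c)$ with probability at least $\varepsilon/(1+\varepsilon)$.

**Corollary 5.** *Let $\mu\in\Pi$.*

*(i) Some $f\in\Pi_0$ satisfies $\Lambda^f+(V^f-V^\mu)^2\le K\Lambda^\mu$. In particular,*

$$\min_{f\in\Pi_0}\Lambda^f\le K\min_{\nu\in\Pi}\Lambda^\nu .$$

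*(ii) Let $\lambda\ge0$ and $\lambda'=\sqrt{K(1+\lambda^2)-1}$. Some $f\in\Pi_0$ satisfies*

$$V^f-\lambda\sqrt{\Lambda^f}\ \ge\ V^\mu-\lambda'\sqrt{\Lambda^\mu}.$$

*Proof.* For (i), take $c=V^\mu$ in (6). For (ii), take $c=V^\mu+\sqrt{\Lambda^\mu}/\lambda'$ and choose $f$ with $M^f(c)\le KM^\mu(c)$. By Cauchy–Schwarz,

$$c-V^f+\lambda\sqrt{\Lambda^f}\le\sqrt{(1+\lambda^2)M^f(c)}\le\sqrt{(1+\lambda'^2)M^\mu(c)}=c-V^\mu+\lambda'\sqrt{\Lambda^\mu}.\qquad∎$$

**Remark 3 (Sharpe ratio).** Suppose that $\mu$ has Sharpe ratio $s=V^\mu/\sqrt{\Lambda^\mu}\ge\sqrt{K-1}$. Part (ii) with $\lambda'=s$ gives a deterministic policy with $V^f\ge\sqrt{(1+s^2)/K-1}\,\sqrt{\Lambda^f}$. For large $s$, the Sharpe ratio thus drops by a factor of at most about $\sqrt K$.

**Remark 4 (One randomization per state).** Nothing is lost if every state may mix two actions. In each state $x$, minimize

$$\sum_a\nu(a|x)\Big[m(x,a)+\gamma^2\sum_yP(y|x,a)\Lambda^\mu(y)\Big]$$

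over distributions $\nu(\cdot|x)$ with $\sum_a\nu(a|x)A(x,a)=0$. A basic optimal solution uses at most two actions. The constraint gives $V^\nu(\cdot)=V^\mu(\cdot)$, and the minimum is at most $\Lambda^\mu(x)$ because $\mu(\cdot|x)$ is feasible. Iterating this inequality and using (4) gives $\Lambda^\nu\le\Lambda^\mu$. This is a variant of the reduction in [16].

## 5 Analysis of the Rounding Algorithm

### 5.1 Proof of Theorem 4

The proof has three steps.

**Step 1: An exact identity.** We write $\bar M(c)-M^\mu(c)$ as an inner product of $D-c$ with a weighted sum of centered visit counts.

**Step 2: Second moments of the counts.** We compute these in closed form for an arbitrary Markov chain.

**Step 3: The final estimate.** We bound the resulting quadratic form by its row sums and apply Cauchy–Schwarz.

For $f\in\Pi_0$ and $y\in\mathcal X$, define along a trajectory of $f$

$$u^y_t=\mathbf 1\{x_t=y\}-G^f(y,y)\,\mathbf 1\{\tau_y=t\},\qquad Z_y=\sum_{t\ge0}\gamma^tu^y_t,\qquad\Xi=\sum_yA(y,f(y))\,Z_y .$$

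The variable $u^y_t$ is determined by the history $\mathcal H_t$ up to $x_t$, and it vanishes unless $x_t=y$. By (2),

$$\sum_{t\ge0}\gamma^{2t}\,\mathbb E^f_x\big[u^y_t\big]=0\qquad\text{for every start state }x. \tag{8}$$

Note that the count $Z_y$ is discounted by $\gamma$, while its centering (8) uses $\gamma^2$. Since $u^y_t$ is bounded and $S_t$ is bounded in $L^2$, all series below converge absolutely.

**Step 1: (An exact identity)**

**Lemma 6.** $\displaystyle\bar M(c)-M^\mu(c)=2\sum_fw(f)\,\mathbb E^f\big[(D-c)\,\Xi\big]$.

*Proof.* Apply Lemma 1 to each $f$ and average. By Lemma 2(ii) and (4), the first two terms average to $M^\mu(c)$. Hence

$$\bar M(c)-M^\mu(c)=2\sum_fw(f)\sum_yA(y,f(y))\sum_t\gamma^t\,\mathbb E^f\big[S_t\mathbf 1\{x_t=y\}\big]. \tag{9}$$

By the definition of $u^y_t$, the innermost sum equals

$$\sum_t\gamma^t\,\mathbb E^f\big[S_tu^y_t\big]+G^f(y,y)\,\mathbb E^f\big[\gamma^{\tau_y}S_{\tau_y}\big]. \tag{10}$$

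Consider the first term of (10). On the event $\{x_t=y\}$,

$$\mathbb E^f[D-c\mid\mathcal H_t]=S_t+\gamma^t\big(V^f(y)-V^\mu(y)\big).$$

Therefore

$$\mathbb E^f[(D-c)Z_y]=\sum_t\gamma^t\,\mathbb E^f[S_tu^y_t]+\big(V^f(y)-V^\mu(y)\big)\sum_t\gamma^{2t}\,\mathbb E^f[u^y_t].$$

The last sum is zero by (8), so the first term of (10) is $\mathbb E^f[(D-c)Z_y]$.

Now consider the second term. The expectation $\mathbb E^f[\gamma^{\tau_y}S_{\tau_y}]$ involves only the trajectory before the first action in $y$, so it does not depend on $f(y)$. By Lemma 2(i),

$$w(f)\,A(y,f(y))\,G^f(y,y)\,\mathbb E^f\big[\gamma^{\tau_y}S_{\tau_y}\big]$$

is the product of $\mu(f(y)|y)A(y,f(y))$ and a factor that does not depend on $f(y)$. Summing over $f(y)$ with the other actions held fixed gives zero, by (3). The second term of (10) thus contributes nothing to (9). ∎

**Step 2: (Second moments of the counts)** In this step $f$ is fixed, and we drop it from the notation. Define

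$$C(x,y)=G(x,y)G(y,x)-\mathbf 1\{x=y\}\,G(x,x).$$

This matrix is symmetric, and its entries are nonnegative because $G(x,x)\ge1$. The kernel $G(x,y)G(y,x)$ is familiar as the covariance of the occupation field of Markov loops [9], although we need no result from that theory.

**Lemma 7.** *For all states $x$ and $y$,*

$$\mathbb E[Z_xZ_y]=C(x,y)\;\mathbb E\big[\gamma^{\tau_x+\tau_y}\big].$$

*Proof.* Put $T_{xy}=\sum_{j<t}\gamma^{j+t}\,\mathbb E[u^x_ju^y_t]$, so that

$$\mathbb E[Z_xZ_y]=T_{xy}+T_{yx}+\sum_t\gamma^{2t}\,\mathbb E[u^x_tu^y_t]. \tag{11}$$

Let $\ell(x,y)=\sum_{t\ge1}\gamma^tP^t(x,y)$ and $h(x,y)=\mathbb E_x[\gamma^{\tau_y}]$. On the event $\{x_j=x\}$, the Markov property gives

$$\mathbb E\Big[\sum_{t>j}\gamma^tu^y_t\,\Big|\,\mathcal H_j\Big]=\gamma^j\Big(\ell(x,y)-\mathbf 1\{\tau_y>j\}\,G(y,y)\,h(x,y)\Big). \tag{12}$$

*The case $x=y$.* The indicator in (12) is zero, so $T_{xx}=0$ by (8). At the first visit to $x$ we have $u^x_t=1-G(x,x)$, and at each later visit $u^x_t=1$. The last sum in (11) is therefore

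$$\mathbb E[\gamma^{2\tau_x}]\Big(\big(1-G(x,x)\big)^2+G(x,x)-1\Big)=C(x,x)\,\mathbb E[\gamma^{2\tau_x}].$$

*The case $x\ne y$.* The last sum in (11) is zero. On $\{x_j=x\}$ we have $\mathbf 1\{\tau_y>j\}=1-\mathbf 1\{\tau_y<j\}$. Substituting this in (12) and removing the constant terms by (8), we get

$$T_{xy}=G(y,y)\,h(x,y)\ \mathbb E\Big[\sum_{j>\tau_y}\gamma^{2j}u^x_j\Big].$$

Condition on the history at time $\tau_y<\infty$. If $\tau_y<\tau_x$, the first visit to $x$ has not yet occurred, and the sum has conditional mean zero by (8) for the chain started at $y$. If $\tau_x<\tau_y$, then $u^x_j=\mathbf 1\{x_j=x\}$ for all $j>\tau_y$, and the conditional mean is $\gamma^{2\tau_y}G(y,x)$. Thus

$$T_{xy}=G(y,y)\,h(x,y)\,G(y,x)\ \mathbb E\big[\gamma^{2\tau_y};\,\tau_x<\tau_y\big].$$

Let $p=\mathbb E[\gamma^{2\tau_x};\,\tau_x<\tau_y]$. The strong Markov property at $\tau_x$ and (2) give

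$$\mathbb E\big[\gamma^{2\tau_y};\,\tau_x<\tau_y\big]=p\,\frac{G(x,y)}{G(y,y)},\qquad\mathbb E\big[\gamma^{\tau_x+\tau_y};\,\tau_x<\tau_y\big]=p\,h(x,y).$$

Consequently

$$T_{xy}=G(x,y)G(y,x)\,\mathbb E\big[\gamma^{\tau_x+\tau_y};\,\tau_x<\tau_y\big].$$

Adding the corresponding formula for $T_{yx}$ completes the proof. ∎

**Step 3: (The final estimate)** Still for a fixed $f$, (2) gives

$$\sum_yC(x,y)\le G(x,x)\Big(\sum_yG(x,y)-1\Big)=b\,G(x,x). \tag{13}$$

Let $\xi_x=A(x,f(x))\,\gamma^{\tau_x}$. We use Lemma 7, then the inequality $2\xi_x\xi_y\le\xi_x^2+\xi_y^2$ with the symmetry and nonnegativity of $C$, and finally (13) and (2):

$$\mathbb E^f[\Xi^2]=\mathbb E^f\Big[\sum_{x,y}C(x,y)\xi_x\xi_y\Big]\le\sum_x\mathbb E^f[\xi_x^2]\sum_yC(x,y)\le b\sum_xG^f(x^0,x)\,A(x,f(x))^2 .$$

Averaging over $f$ with Lemma 2(ii) yields

$$\sum_fw(f)\,\mathbb E^f[\Xi^2]\le b\,\Lambda^\mu_{\rm act}.$$

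Inequality (7) now follows from Lemma 6 and Cauchy–Schwarz for the joint law of $f$ and its trajectory.

It remains to deduce (6). Recall that $\Lambda^\mu_{\rm act}\le M^\mu(c)$. If $M^\mu(c)=0$, then (7) gives $\bar M(c)=0$. Otherwise $z=\sqrt{\bar M(c)/M^\mu(c)}$ satisfies $|z^2-1|\le2\sqrt b\,z$, that is,

$$\sqrt{1+b}-\sqrt b\ \le\ z\ \le\ \sqrt{1+b}+\sqrt b .$$

Since $\sqrt{1+b}\pm\sqrt b=(1\pm\gamma)/\sqrt{1-\gamma^2}=K^{\pm1/2}$, this is (6). ∎

**Remark 5 (Acyclic and shortest path problems).** The value of $b$ matters only through (13), and only in states with a nonzero advantage. If no such state can be revisited, we may take $b=0$, and then $\bar M(c)=M^\mu(c)$.

Suppose instead that a terminal state with zero reward is reached in expected time at most $T$, from every state and under every stationary policy. For a nonterminal $x$, the terminal state contributes nothing to $\sum_yC(x,y)$, so we may take $b=T-1$ for every $\gamma$. Letting $\gamma\uparrow1$ gives

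$$\min_{f\in\Pi_0}M^f(c)\le\big(\sqrt T+\sqrt{T-1}\big)^2M^\mu(c)$$

for the undiscounted total reward considered in [15].

### 5.2 Proof of Proposition 3

We first show that overwriting by one block leaves $w$ invariant. Draw a table of actions from $w$ and run an independent block from a state $x$. Whenever an action is played, write it into the table at the current state.

Let $q(y,f)$ be the expected number of steps at which the state is $y$ and the table, after writing, is $f$. Write $g\sim_yf$ if $g$ and $f$ agree outside $y$. Conditioning on the previous step gives

$$q(y,f)=\mu(f(y)|y)\sum_{g\sim_yf}\Big[w(g)\,\mathbf 1\{y=x\}+\gamma^2\sum_{y'}q(y',g)\,P^g(y',y)\Big].$$

The linear part of the right side has $\ell^1$ operator norm $\gamma^2<1$, so this system has a unique solution.

We check that the solution is $q(y,f)=w(f)G^f(x,y)$. With this choice the bracket equals $w(g)G^g(x,y)$, and Lemma 2(i) shows that the right side equals $w(f)G^f(x,y)$. Each step is the last of its block with probability $1-\gamma^2$. The final table therefore has law $(1-\gamma^2)\sum_yq(y,f)=w(f)$.

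Now extend the run of Algorithm 1 to an infinite sequence of blocks, which does not change its output. Let $f_j$ be the table after $j$ blocks, with its undefined entries copied from an independent draw from $w$. We claim that $f_j$ has law $w$ for every rule of choosing start states.

The claim is clear for $j=0$. For $j\ge1$, condition on the first block. By induction, the table built in the same way from blocks $2,\dots,j$ alone has conditional law $w$, so it is independent of the first block. Overwriting it by the first block gives $f_j$, and the claim follows from invariance. Finally, $f_j$ equals the output for all large $j$, almost surely. ∎

## 6 Lower Bounds

In all the constructions, $o$ is an absorbing state with zero reward and there are two actions. Where no choice is described, the two actions have the same effect.

### 6.1 Policies with Few Randomizations

**Theorem 8.** *Fix $\gamma\in(0,1)$.*

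*(i) For every $k\ge0$ and $\varepsilon\in(0,1)$, there is an MDP in which*

$$\min_{\nu\in\Pi_k}\Lambda^\nu>(K-\varepsilon)\min_{\nu\in\Pi}\Lambda^\nu>0 .$$

*(ii) For every $n\ge1$, there are an MDP with $n+2$ states and an $\alpha>0$ such that (1) is feasible over $\Pi$ and every feasible policy randomizes in at least $n$ states.*

*(iii) For every $B\ge1$, there are an MDP, an $\alpha>0$ and a policy $\mu$ with $\Lambda^\mu\le\alpha$, such that every $f\in\Pi_0$ with $\Lambda^f\le BK\alpha$ satisfies*

$$V^f\le V^\mu-\sqrt{\frac{\gamma^3K\alpha}{12B}} .$$

*In (i) and (ii) the rewards can be taken deterministic and all transition probabilities positive.*

*Proof.* For (i) and (ii), use the states $x^0,y_1,\dots,y_n,o$ and a parameter $\eta\in(0,1)$. The state $x^0$ pays zero and leads to each $y_i$ with probability $\eta/n$, and to $o$ otherwise. Each $y_i$ is absorbing, and its two actions pay $+1$ and $-1$.

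Suppose that the mean reward of $\nu$ in $y_i$ is $r_i\in[-1,1]$. The second moment of the return from $y_i$ is

$$\frac{r_i^2}{(1-\gamma)^2}+\frac{1-r_i^2}{1-\gamma^2}=\frac{1+(K-1)r_i^2}{1-\gamma^2}.$$

The uniform policy has mean zero and variance $\Lambda_0=\eta\gamma^2/(1-\gamma^2)$. Under any policy, $D$ vanishes outside an event of probability $\eta$, so $(V^\nu)^2\le\eta\,\mathbb E^\nu[D^2]$. If $\nu$ is deterministic in $j$ of the states $y_i$, it follows that

$$\Lambda^\nu\ge(1-\eta)\Big(1+(K-1)\frac jn\Big)\Lambda_0>0. \tag{14}$$

For (i), we have $j\ge n-k$, and it suffices to take $n$ large and $\eta$ small. For (ii), choose $\eta$ so small that the lower bound in (14) with $j=1$ exceeds $\Lambda_0$, and take $\alpha$ strictly between these two numbers.

The variance is jointly continuous in the policy and the transition probabilities. The policy sets involved are compact and the required inequalities are strict. Both conclusions therefore survive mixing the transitions with a sufficiently small multiple of the uniform distribution.

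For (iii), use the states $x^0$ and $o$, and set $L=12B/\gamma^3$ and $\alpha=L/(1-\gamma^2)$. In $x^0$, action 1 pays $-1$ and stays. Action 2 pays $L$, stays with probability $\gamma$, and otherwise leads to $o$.

Let $\mu$ play action 2 with probability $1/(L+1)$. Its reward in $x^0$ has mean zero and second moment $L$. Hence $V^\mu=0$, and $\Lambda^\mu\le\alpha$ by (4).

The policy that always plays action 2 has mean $L/(1-\gamma^2)=\alpha$. Applying (4) to this policy shows that its variance is

$$\frac{\gamma^3(1-\gamma)\,\alpha^2}{1-\gamma^3}>\frac{\gamma^3\alpha^2}{3}>BK\alpha ,$$

where we used $\alpha=LK/(1+\gamma)^2>LK/4$. The only remaining choice is to always play action 1. Its mean is $-1/(1-\gamma)=-\sqrt{K\alpha/L}$, as claimed. ∎

Together, Corollary 5(i) and Theorem 8(i) show that for every $k\ge0$,

$$\sup\ \frac{\min_{\nu\in\Pi_k}\Lambda^\nu}{\min_{\nu\in\Pi}\Lambda^\nu}=\frac{1+\gamma}{1-\gamma},$$

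where the supremum is over all finite MDPs with discount factor $\gamma$ and positive minimal variance.

### 6.2 Independent and Mean-Preserving Roundings

The next result shows that $\gamma^2$ is the only parameter in (5) that gives a bound independent of the state space. It also shows that no lottery can give such a bound while preserving the mean.

**Theorem 9.** *Fix $\gamma\in(0,1)$ and let $\kappa=(2-\gamma^2)/(2-\gamma)>1$.*

*(i) For every $\beta\in[0,1)$ other than $\gamma^2$, there is a $\rho>1$ with the following property. For every $n$, some MDP with $n+2$ states has a policy $\mu$ with*

$$\sum_fw_\beta(f)\Lambda^f=\rho^n\Lambda^\mu>0 .$$

*(ii) For every $n$, some MDP with $n+2$ states has a policy $\mu$ with $\Lambda^\mu>0$ and the following property. If $\nu$ is drawn from any distribution on $\Pi_k$ with $\mathbb E[V^\nu]\ge V^\mu$, then*

$$\mathbb E[\Lambda^\nu]\ \ge\ \frac1{2\kappa^k}\Big(\frac{1+\kappa}{2\sqrt\kappa}\Big)^n\Lambda^\mu .$$

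*(iii) Conversely, in every MDP and for every $\mu\in\Pi$,*

$$\sum_fw_\gamma(f)V^f=V^\mu\qquad\text{and}\qquad\sum_fw_\gamma(f)\Lambda^f\le(1+\gamma)^{|\mathcal X|}K\Lambda^\mu .$$

*Proof.* For (i) and (ii), use the states $x^0=y_1,\dots,y_{n+1}$ and $o$. For $i\le n$, the transitions from $y_i$ are as follows.

- Action 1 stays in $y_i$ with probability $1/2$, advances to $y_{i+1}$ with probability $q_1$, and otherwise leads to $o$.
- Action 2 advances with probability $q_2$, and otherwise leads to $o$.

The state $y_{n+1}$ pays $\pm L$ with an independent fair sign and leads to $o$. Let $D_0$ be the discounted reward collected in $y_1,\dots,y_n$. If $\nu$ plays action 1 in $y_i$ with probability $p_i$, then for $z\in(0,1)$,

$$\mathbb E^\nu\big[z^{\tau_{y_{i+1}}}\big]=\prod_{j\le i}\phi_z(p_j),\qquad\phi_z(p)=\frac{z\,\big(pq_1+(1-p)q_2\big)}{1-zp/2}.$$

Consequently

$$\Lambda^\nu=\operatorname{Var}^\nu(D_0)+L^2\prod_{i\le n}\phi_{\gamma^2}(p_i). \tag{15}$$

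*(i)* Let $L=1$, let all other rewards be zero, and let $\mu$ be uniform. The matrices $P^f$ are triangular. Under $w_\beta$ the actions in $y_1,\dots,y_n$ are therefore independent, and each equals 1 with probability

$$\omega(\beta)=\frac{1-\beta/2}{2-\beta/2}.$$

This function is strictly decreasing.

If $\beta<\gamma^2$, take $(q_1,q_2)=(1/2,0)$. Then $\phi_{\gamma^2}(0)=0$ and $\phi_{\gamma^2}(1/2)=\omega(\gamma^2)\phi_{\gamma^2}(1)$. By (15), the claim holds with $\rho=\omega(\beta)/\omega(\gamma^2)$.

If $\beta>\gamma^2$, take $(q_1,q_2)=(0,1)$. Then $\phi_{\gamma^2}(1)=0$ and $\phi_{\gamma^2}(1/2)=(1-\omega(\gamma^2))\phi_{\gamma^2}(0)$. The claim holds with $\rho=(1-\omega(\beta))/(1-\omega(\gamma^2))$.

*(ii)* Take $q_1=1/2$ and $q_2=1/(2-\gamma)$. Set $\varphi=\gamma/(2-\gamma)$ and $v(p)=(1-p)/(1-\gamma p/2)$, which decreases from 1 to 0 on $[0,1]$. Direct substitution gives

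$$\phi_\gamma(p)=\varphi,\qquad\phi_{\gamma^2}(p)=\frac{\gamma\varphi}{v(p)+\kappa\,(1-v(p))}.$$

In $y_i$, $i\le n$, let action 1 pay zero and action 2 pay $\varphi^{1-i}$. Then $V^\nu=\sum_{i\le n}v(p_i)$.

Choose $\mu$ with $v(p_i)=1/2$ for all $i$, so that $V^\mu=n/2$. Since $D_0$ does not depend on $L$, (15) shows that for $L$ large enough,

$$0<\Lambda^\mu\le2L^2\Big(\frac{2\gamma\varphi}{1+\kappa}\Big)^n. \tag{16}$$

The expression $v+\kappa(1-v)$ equals $\kappa^{1-v}$ for $v\in\{0,1\}$, and it is at most $\kappa\cdot\kappa^{1-v}$ for all $v\in[0,1]$. For $\nu\in\Pi_k$, (15) therefore gives

$$\Lambda^\nu\ge L^2(\gamma\varphi)^n\,\kappa^{V^\nu-n-k}.$$

If $\mathbb E[V^\nu]\ge n/2$, Jensen's inequality yields $\mathbb E[\Lambda^\nu]\ge L^2(\gamma\varphi)^n\kappa^{-n/2-k}$. Comparing this with (16) proves (ii).

*(iii)* The equality is Lemma 2(ii) with $\beta=\gamma$. For any stochastic matrix $P$ we have $0\le\operatorname{tr}P^j\le|\mathcal X|$, and so

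$$\log\frac{\det(I-\gamma^2P)}{\det(I-\gamma P)}=\sum_{j\ge1}\frac{\gamma^j-\gamma^{2j}}{j}\operatorname{tr}P^j\ \in\ \big[0,\ |\mathcal X|\log(1+\gamma)\big].$$

Applying this to $P^f$ and $P^\mu$ in (5) gives $w_\gamma(f)\le(1+\gamma)^{|\mathcal X|}w(f)$. The inequality follows from Theorem 4 with $c=V^\mu$. ∎

## 7 Conclusions and Future Work

Among stationary policies, randomization can divide the variance of the discounted return by any factor below $(1+\gamma)/(1-\gamma)$, and by no factor above it. A variance constraint may force randomization in almost every state. Nevertheless, any stationary policy can be rounded to a deterministic one from its own trajectories, at a cost that depends only on $\gamma$. The rounding reproduces the $\gamma^2$-discounted visiting distribution and allows the mean to move, and this freedom is necessary.

Three questions remain open. The first is whether $\mathbb E|D-c|^p$ admits a similar bound for $p\ne2$, for which $w_{\gamma^p}$ is the natural candidate lottery. The second is the exact tradeoff between the loss in the mean and the growth of the variance, between the regimes of Corollary 5 and Theorem 9. The third is whether a policy satisfying Corollary 5(i) can be found in deterministic polynomial time when the model is known.
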